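# Infinitely Wide Neural Quantum States from Few Samples: The Sign Bias as an Energy Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Kol-Namer and Goldstein found that an infinitely wide fully connected network, whose output is the wave-function amplitude, favors states with simple signs. With exact gradients, stochastic reconfiguration can undo this bias in the dynamics. We determine what survives in the same frozen-kernel model when gradients are sampled. We allow any depth, any activation, and any optimizer whose updates combine the network's gradients at $M$ configurations, however these are chosen. Consider a local Hamiltonian on $N$ spins with bounded interaction strength per spin. If $M$ is subexponential, then with high probability over the initialization the energy stays above $E_*-o(N)$. Here $E_*$ is the least energy of a nonnegative product state with the same transverse magnetization on every site. A tuned network attains this floor with one well-chosen sample. For real bounded-degree Hamiltonians with extensive energy variance in the optimal such state, the best possible gain below the floor is $\sqrt{N\log M}$, up to logarithmic factors. For their noninteracting benchmark we find the exact sample exponent: it is zero on the stoquastic side, and equals the Shannon entropy per spin of the ground state on the other. Networks that output the logarithm of the amplitude are not covered.

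## I. Introduction

Neural quantum states (NQS) [2] tend to perform worse on Hamiltonians with a sign problem. Kol-Namer and Goldstein [1] traced this to the network itself. At infinite width, training is governed by the neural tangent kernel (NTK) [3,4], whose large eigenvalues belong to slowly varying functions of the spins [5]. They called the resulting preference the *sign bias* and introduced metrics for it, which a stoquastic basis optimizes under suitable conditions.

Their analysis concerns one optimizer and exact gradients. It leaves room for a cure, and they discuss one: Stochastic Reconfiguration (SR) with a small enough diagonal shift cancels the kernel from the equation of motion. The effect of stochastic optimization is left as an open question.

We answer it for all fully connected architectures at once, by counting the configurations at which the network is differentiated. A single such sample can produce a nonnegative product state. We prove that $2^{o(N)}$ samples give no lower energy density than this. The conclusion holds even if the optimizer knows the ground state, picks its samples accordingly, and uses arbitrarily large coefficients. We also show that the bound cannot be improved, and compute the exact number of samples, on the exponential scale, for noninteracting models.

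Several earlier results are close. Lotrič, Parameswaran and Pandey [6] observe that, with amplitude output, even product states involve Walsh modes of extensive order and so take exponential lazy training time. That obstruction concerns time under gradient descent. Paul *et al.* [7] relate the Walsh spectrum to the size of a network representing a state. In supervised learning, Bengio, Delalleau and Le Roux [8] showed that a Gaussian kernel machine needs $2^{N-1}$ centers on the cube to reproduce the sign of the parity function exactly. Simon *et al.* [9] obtained exponential sample bounds for parity under kernel ridge regression with rotation-invariant kernels. Hsu's dimension argument [10] covers every kernel, but it applies to some target in a large family, with samples not adapted to the target.

Our setting differs in three ways. The Hamiltonian is fixed and arbitrary, the samples may depend on it, and the network only has to find *some* state of low energy density. To our knowledge, no lower bound was known in this setting.

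Section II defines the model, and Sec. III collects the kernel properties we need. Section IV states the three theorems, and Sec. V applies them to changes of basis. Section VI treats SR, Sec. VII marks the limits of the argument, and Sec. VIII concludes. The proofs are in the Appendix.

## II. General framework and definitions

### II.A Neural Networks

A network with parameters $w$ assigns a real amplitude $\psi(\sigma)$ to each $\sigma\in\{\pm1\}^N$. As in [1], we take the infinite-width model as our starting point:

$$\psi(\sigma)=\psi^0(\sigma)+\nabla\psi(\sigma)\cdot(w-w_0),\qquad \Theta_{\sigma\tau}=\nabla\psi(\sigma)\cdot\nabla\psi(\tau),\qquad \psi^0\sim\mathcal N(0,K).$$

The gradients are frozen at initialization, $\Theta$ is the NTK, and $K$ is the conjugate kernel (CK).

**Definition.** A kernel is *admissible* if its entries are $\sum_{j\ge0}a_j(\sigma\cdot\tau/N)^j$, with $a_j\ge0$ and $\sum_ja_j<\infty$.

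The NTK and CK of a fully connected network with centered Gaussian weights and biases are admissible whenever they are finite [5,11]. We assume nothing else about them. They may depend on $N$, be singular, and be unrelated to each other.

If $w-w_0=\sum_{\tau\in B}v_\tau\nabla\psi(\tau)$ for a set $B$ of configurations, then $\psi=\psi^0+\Theta v$. This motivates our second definition.

**Definition.** The states *reachable with $M$ samples* form the set

$$\mathcal R_M=\{\alpha\psi^0+\Theta v:\ \alpha\in\mathbb R,\ |\operatorname{supp}v|\le M\}\setminus\{0\}.$$

Thus $M$ counts the distinct configurations at which a gradient is taken during the whole run. Evaluations of $\psi$ alone are free, including those used for local energies and Markov chains.

### II.B Many-Body Spin Hamiltonians

We call $H=\sum_\nu h_\nu$ *$d$-local* if each Hermitian term acts on between one and $d$ spins, and the norms of the terms acting on any given spin sum to at most 1. Then $\|H\|\le N$. The ground energy is $E_g$, and $\langle E\rangle=\langle\psi|H|\psi\rangle/\langle\psi|\psi\rangle$. A Hamiltonian is *stoquastic* if its off-diagonal entries are nonpositive.

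**Definition.** For $\beta\in[0,\infty]$ and $\tau\in\{\pm1\}^N$, the *canted state* is the unit vector

$$|\beta,\tau\rangle\propto\sum_\sigma e^{\beta\,\tau\cdot\sigma}|\sigma\rangle .$$

The *floor* of $H$ is

$$E_*(H)=\min_{\beta,\tau}\langle\beta,\tau|H|\beta,\tau\rangle .$$

A canted state is a product state with nonnegative amplitudes. Spin $i$ has Bloch vector $(\operatorname{sech}2\beta,\,0,\,\tau_i\tanh2\beta)$.

## III. Kernel Properties

For $s\subseteq[N]$, let $\chi_s(\sigma)=\prod_{i\in s}\sigma_i$ and $|s\rangle=2^{-N/2}\sum_\sigma\chi_s(\sigma)|\sigma\rangle$. This state has $X_i=-1$ exactly for $i\in s$. We call $|s|$ its *level* and write $P_k$ for the projector onto level $k$. The following facts are known.

1. The kernel $\Lambda_j$ with entries $(\sigma\cdot\tau/N)^j$ acts on level $k$ as the scalar
$$\lambda_{jk}=2^NN^{-j}j!\,[x^j]\,\cosh^{N-k}x\,\sinh^kx\ \ge0,$$
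where $[x^j]$ extracts a Taylor coefficient. This vanishes unless $k\le j$ and $k\equiv j \pmod 2$.

2. An admissible kernel acts on level $k$ as $\Theta_k=\sum_ja_j\lambda_{jk}$. Since $\cosh^2-\sinh^2=1$, it obeys the *weak bias* $\Theta_k\ge\Theta_{k+2}$ [5].

3. For $0<\beta<\infty$, the kernel $T_\beta$ with entries $e^{\beta\sigma\cdot\tau}$ is admissible, and $T_\beta|\tau\rangle\propto|\beta,\tau\rangle$. It is the NTK of a network with one hidden layer [12]. Indeed, without biases, an activation with normalized Hermite coefficients $b_j$ gives $a_j=(1+j)b_j^2$.

## IV. Main Results

### IV.A The Energy Floor

Set

$$r=\lceil8\ln(4MN)\rceil,\qquad L=r\ln(eN/r).$$

If $M=2^{o(N)}$, then $L=o(N)$.

**Theorem 1.** *There are constants $C,c>0$, depending only on $d$, with the following property. Let $H$ be $d$-local, let $\Theta$ and $K$ be admissible, and suppose $r\le N$. For $\epsilon>0$, let $\Pi$ project onto the energies at most $E_*-\epsilon N$. With probability at least $1-3/N$ over $\psi^0$,*

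$$\|\Pi\psi\|\le e^{CL-c\epsilon^2N}\|\psi\|\qquad\text{for all }\psi\in\mathcal R_M. \tag{1}$$

*Consequently, with probability at least $1-3/N$, every $\psi\in\mathcal R_M$ satisfies*

$$\langle E\rangle\ge E_*-C\sqrt{NL}. \tag{2}$$

The difficulty is cancellation. Each column of $\Theta$ has exponentially little weight below the floor. However, the columns can be nearly parallel, so a combination with huge coefficients could in principle remove everything except that small part.

We show that a function with $M$ Fourier terms cannot be small on a whole Hamming ball of radius about $\log M$. Together with the weak bias, this limits cancellations to a factor $e^{O(L)}$ outside the lowest levels. Those levels are harmless, because they lie close to $|+\rangle^{\otimes N}$.

### IV.B Attaining the Floor

Let $\mathcal E_M(H)$ be the infimum of the energies of the states $T_\beta v$, over $0<\beta<\infty$ and $|\operatorname{supp}v|\le M$. These states are in $\mathcal R_M$ for the network of Property 3. They are also limits of rays with $\alpha=1$.

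**Theorem 2.** *(a) $\mathcal E_1(H)=E_*(H)$.*

*(b) Let $H$ be real and $d$-local, with each spin in at most $D$ terms. Suppose that some canted state of energy $E_*$ has energy variance at least $\omega N$. There are $c_1,C_1>0$, depending only on $d,D,\omega$, such that for every integer $1\le u\le c_1N$,*

$$M\ge(C_1N/u)^u\quad\Longrightarrow\quad\mathcal E_M(H)\le E_*-c_1\sqrt{Nu}.$$

Under the hypotheses of (b), and for $M$ between a fixed power of $N$ and a small exponential, the best gain below the floor is therefore between constant multiples of

$$\sqrt{\frac{N\ln M}{\ln(eN/\ln M)}}\qquad\text{and}\qquad\sqrt{N\ln M\,\ln(eN/\ln M)}.$$

Theorem 2 tunes the network and the samples to $H$. It shows that Theorem 1 is sharp, and it makes no claim that a particular training algorithm reaches these states.

### IV.C The Price of a Wrong Sign

Canted states have $\langle X_i\rangle\ge0$. Negative values have a cost that can be computed exactly. Let $h_2$ be the binary entropy in bits, and define

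$$G(x)=h_2\!\left(\frac{1-\sqrt{1-x^2}}2\right).$$

This function increases continuously from $G(0)=0$ to $G(1)=1$.

**Theorem 3.** *Fix $x\in(0,1]$ and $\eta,\kappa>0$. Let $\Theta$ and $K$ be admissible, let $S$ be a set of $n\ge\kappa N$ spins, and let $M\le2^{n(G(x)-\eta)}$. With probability $1-o(1)$ as $N\to\infty$, uniformly in the kernels and in $S$, every $\psi\in\mathcal R_M$ satisfies*

$$\frac1n\sum_{i\in S}\langle X_i\rangle\ge-x .$$

For the identity kernel and $\alpha=0$, this follows from the Faber–Krahn inequality on the cube [13]. The new content is that no fully connected network improves on the identity kernel, even with help from its random initialization.

## V. The Sign Bias and Basis Dependence

### V.A General Hamiltonians

**Corollary 1.** *Let $H$ be $d$-local.*

1. *Fix $\epsilon\in(0,1]$, and suppose $E_*-E_g\ge2\epsilon N$. For large $N$, any admissible kernels, and $M\le\exp\big(c\epsilon^2N/\ln(e/\epsilon)\big)$, with probability at least $1-3/N$ every state in $\mathcal R_M$ has energy above $E_g+\epsilon N$. If instead $E_*-E_g=o(N)$, a tuned network reaches error $o(N)$ with one sample.*
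2. *If $H$ is stoquastic and $U$ is a diagonal unitary, then $E_*(UHU^\dagger)\ge E_*(H)$.*
3. *In every product basis, $E_*$ is at least the minimum energy over all product states.*

Part 2 includes the sign transformations $Z_S=\prod_{i\in S}Z_i$. Ref. [1] showed that, under conditions on the couplings and kernels, the stoquastic choice optimizes its performance metrics. Here it optimizes the attainable energy density itself, for every stoquastic local Hamiltonian.

Part 3 limits what a change of basis can achieve. The critical Ising chain $-\sum_i(X_i+Z_iZ_{i+1})$ is stoquastic. Its ground energy per spin tends to $-4/\pi$ [14], while product states cannot go below $-5/4$. It therefore requires exponentially many samples in every product basis.

### V.B Exact Exponents

Ref. [1] uses the noninteracting benchmark

$$H_\theta=-\sum_i(\cos\theta\,X_i+\sin\theta\,Z_i),\qquad\theta\in[0,\pi].$$

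It is stoquastic exactly when $\theta\le\pi/2$.

**Corollary 2.** *Fix $\mu\in(0,1)$ and let $M=\lfloor2^{\mu N}\rfloor$. Put*

$$\theta_\mu=\frac\pi2+\arcsin G^{-1}(\mu),\qquad e(\mu,\theta)=-\cos\big(\max\{\theta-\theta_\mu,0\}\big).$$

*For any admissible kernels, with probability $1-o(1)$ every state in $\mathcal R_M$ has $\langle E\rangle/N\ge e(\mu,\theta)-o(1)$. Conversely, $\mathcal E_M(H_\theta)/N\le e(\mu,\theta)+o(1)$.*

The ground-state energy density thus costs one sample for $\theta\le\pi/2$. For $\theta>\pi/2$ the threshold exponent is

$$\mu=h_2\!\left(\frac{1-\sin\theta}2\right).$$

This is the Shannon entropy per spin of the ground state in the computational basis, which is also the cost of a lookup table. The ground states at $\theta$ and $\pi-\theta$ have identical probabilities, so the entire cost comes from their signs.

**Corollary 3.** *Let $H_S=Z_S\big(-\sum_iX_i\big)Z_S$, with $|S|\ge\kappa N$. For every $\eta>0$ there is $\epsilon>0$ such that, for any admissible kernels and $M\le2^{(1-\eta)|S|}$, with probability $1-o(1)$ every state in $\mathcal R_M$ has energy at least $E_g+\epsilon N$. For $M=2^{|S|}$, we have $\mathcal E_M(H_S)=E_g$.*

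On the exponential scale, each site with the wrong sign doubles the number of samples.

## VI. Stochastic Reconfiguration

Let $O$ be the matrix of centered logarithmic derivatives on a batch, and let $b$ be the vector of centered local energies. An SR step [15] with diagonal shift $\lambda\ge0$ is proportional to

$$(O^TO+\lambda)^{+}O^Tb=O^T(OO^T+\lambda)^{+}b,$$

where $+$ denotes the pseudoinverse. The right side is the form used in minSR [16]. It lies in the row span of $O$, hence in the span of the sampled gradients.

Sums of such steps remain in that span. All our lower bounds therefore apply to SR with any shift, including zero. They also apply to stochastic gradient descent, with any learning rates and momentum. The cancellation of the kernel discussed in [1] uses gradients at all $2^N$ configurations. Whenever $E_*-E_g$ is extensive, no subexponential subset can replace them.

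## VII. Other Ansätze

Theorem 1 allows complex $H$. It also covers two separate networks for the real and imaginary parts of $\psi$: apply (1) to each and add. This doubles the bound and the failure probability.

The floor does not extend to networks that output $\log\psi$, the more common choice in practice [6]. With the kernel $\sigma\cdot\tau$ and $N$ linearly independent samples, $e^{\Theta v}$ is already an arbitrary strictly positive product state. Our proofs also do not cover finite width, convolutional kernels, or optimizers such as Adam that leave the span of the sampled gradients.

## VIII. Conclusions and Future Outlook

In the model of [1], subexponential sampling turns the sign bias into a variational constraint. The best energy density, over all fully connected networks and all optimizers of the kind considered, is that of a canted product state. A stoquastic basis minimizes this value among sign transformations, but cannot bring it below the best product-state energy.

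Two quantitative questions remain. One is to close the logarithmic gap between Theorems 1 and 2. The other is to find exact sample exponents for interacting models.

## Appendix

### App. A Proof of Theorem 1

Constants $C,c$ depend only on $d$ and may change between lines. Let $C_0\ge200$ be a sufficiently large absolute constant, and put $J=C_0r$.

We may assume $\epsilon\le2$, since otherwise $\Pi=0$. We may also assume $4J\le\epsilon N$, since otherwise $\epsilon^2N\le8C_0L$ and (1) is trivial. In particular, $J\le N/2$.

Write $V_m=\sum_{i\le m}\binom Ni\le(eN/m)^m$. Then $V_r\le e^L$ and $V_J\le e^{C_0L}$. Also $M,N\le e^L$.

#### Limiting cancellations

The first lemma is in the spirit of the Turán–Nazarov inequality [17] and of reverse hypercontractivity for sparse functions [18].

**Lemma 1.** *Let $|\operatorname{supp}v|\le2M$ and $F(s)=\sum_\tau v_\tau\chi_s(\tau)$. For every $s_0$ there is an $s$ with $|s\triangle s_0|\le r$ and $F(s)^2\ge e^{-L}\|v\|^2$.*

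*Proof.* Replacing $v_\tau$ by $v_\tau\chi_{s_0}(\tau)$, assume $s_0=\emptyset$. By Parseval's identity, some $A$ has $F(A)^2\ge\|v\|^2$.

Suppose $n=|A|>r$. On the subsets of $A$, the function $F$ is a combination of at most $2M$ distinct characters. If $Q$ is its mean square there, Cauchy–Schwarz gives $F^2\le2MQ$ at every such subset.

By Hoeffding's inequality, the subsets of size greater than $3n/4$ form a fraction at most $e^{-n/8}\le1/(4M)$. They contribute at most $Q/2$ to the mean square. Hence some $A'\subset A$ has

$$|A'|\le3n/4,\qquad F(A')^2\ge Q/2\ge F(A)^2/(4M).$$

Repeat until the size is at most $r$. This takes at most $1+\log_{4/3}(N/r)$ steps, each losing a factor $4M\le e^{r/8}$. The total loss is at most $e^L$. ∎

For an integer $k$, let

$$v^{(k)}=\tfrac12\big(1+(-1)^kX^{\otimes N}\big)v .$$

This is the part of $v$ on levels with the parity of $k$. If $v$ has at most $M$ nonzero entries, then $v^{(k)}$ has at most $2M$.

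**Lemma 2.** *If $|\operatorname{supp}v|\le M$ and $3r\le k\le N$, then for any $\tau$,*

$$\|v^{(k)}\|\,\|P_k\Theta|\tau\rangle\|\le e^{3L/2}\,\|P_{\ge r}\Theta v\|.$$

*Proof.* Assume $v^{(k)}\neq0$. Apply Lemma 1 to $v^{(k)}$ at every $s_0$ of level $k-r$. Each resulting $s$ has the parity of $k$ and satisfies $r\le|s|\le k$. Therefore $\Theta_{|s|}\ge\Theta_k$ and

$$\langle s|v\rangle^2\ge2^{-N}e^{-L}\|v^{(k)}\|^2 .$$

A given $s$ arises from at most $V_r$ centers, and $\binom Nk\le\binom N{k-r}V_r$. So there are at least $e^{-2L}\binom Nk$ distinct such $s$. Sum their contributions and use $\|P_k\Theta|\tau\rangle\|^2=\Theta_k^2\,2^{-N}\binom Nk$. ∎

#### Weight below the floor

Moving the Bloch vectors of a product state by distances $\delta_i$ changes its energy by at most $\sum_i\delta_i$. We use this together with the following known concentration bound [19], whose proof we include.

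**Lemma 3.** *There is $\zeta=Ce^{-c\epsilon^2N}$ such that every unit product state $\phi$ of energy at least $E_*-\epsilon N/2$ satisfies $\|\Pi\phi\|\le\zeta$.*

*Proof.* Center each term in $\phi$, which at most doubles its norm, and expand $\langle(H-\langle H\rangle)^{2n}\rangle$. A product of $2n$ terms has zero expectation unless each support meets another. Its intersection graph then has a spanning forest with $u\le n$ roots.

There are at most $\binom{2n}u(2n)^{2n-u}$ such rooted forests. Summing norms costs $2N$ per root and $2d$ per other vertex. If $2nd\le N$, the moment is therefore at most

$$\sum_{u\le n}\binom{2n}u(2N)^u(4nd)^{2n-u}\le(32ndN)^n .$$

Take $n=\lfloor\epsilon^2N/(128ed)\rfloor$. Markov's inequality gives $\|\Pi\phi\|^2\le e^{-n}$. ∎

**Lemma 4.** *Let $j>J$, and let $f$ be the unit vector along $\Lambda_j|\tau\rangle$. Then*

$$\|\Pi f\|\le Ce^{-c\epsilon^2N},\qquad\|P_{\ge3r}f\|\ge\tfrac12 .$$

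*Proof.* Put $m=\tau\cdot\sigma$, and regard $m^j$ and $e^{zm}$ as vectors indexed by $\sigma$. The latter is a product state, with

$$\|e^{zm}\|^2=(2\cosh(2\operatorname{Re}z))^N .$$

Let $\phi_z$ be its normalization. Choose $\beta>0$ with $N\beta\tanh2\beta=j$. Cauchy's formula gives

$$m^j=\frac{j!}{2\pi\beta^j}\int_0^{2\pi}e^{\beta e^{i\varphi}m}e^{-ij\varphi}\,d\varphi. \tag{3}$$

*Step 1: the norm of $m^j$.* Under the distribution proportional to $e^{2\beta m}$, the variable $t=\beta m/j$ has mean 1, and

$$j\operatorname{Var}t=\frac{2\beta}{\sinh4\beta}\le\frac12 .$$

Thus $j(t-1)^2\le1$ with probability at least $1/2$. On this event $|t-1|\le1/2$, so $\ln t-t+1\ge-(t-1)^2$. It follows that

$$m^{2j}e^{-2\beta m}=(j/e\beta)^{2j}e^{2j(\ln t-t+1)}\ge e^{-2}(j/e\beta)^{2j}.$$

Hence $\|m^j\|\ge(\sqrt2e)^{-1}(j/e\beta)^j\|e^{\beta m}\|$.

*Step 2: the weights in the integral.* The function $y\mapsto\ln\cosh\sqrt y$ is concave. Its tangent at $y=4\beta^2$ gives

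$$\|e^{\beta e^{i\varphi}m}\|\le e^{-j\sin^2\varphi/2}\|e^{\beta m}\| .$$

Insert both estimates and $j!\le e\sqrt j(j/e)^j$ into (3). This yields

$$f=\int_0^{2\pi}g(\varphi)\,\phi_{\beta e^{i\varphi}}\,d\varphi,\qquad|g(\varphi)|\le2\sqrt j\,e^{-j\sin^2\varphi/2}.$$

For every $A\ge0$, we therefore have

$$\int_{j\sin^2\varphi\ge A}|g|\,d\varphi\le Ce^{-A/4}. \tag{4}$$

*Step 3: low energies.* Write $\beta e^{i\varphi}=x+iy$. Each Bloch vector of $\phi_{x+iy}$ is at distance $2|\sin y|\operatorname{sech}2x$ from that of the canted state $\phi_x$. Suppose $j\sin^2\varphi\le\epsilon^2N/100$.

- If $\beta\le1$, then $j/N\ge0.9\beta^2$, so $y^2\le\epsilon^2/90$.
- If $\beta\ge1$, then $j/N\ge0.9$, so $\sin^2\varphi\le\epsilon^2/90$ and $|x|\ge\beta/2$. The distance is at most $2\beta|\sin\varphi|\operatorname{sech}\beta\le2|\sin\varphi|$.

In both cases the distance is below $\epsilon/2$, so Lemma 3 applies to $\phi_{x+iy}$. Equation (4) bounds both the total weight and the contribution of the remaining angles. This proves the first claim.

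*Step 4: low levels.* If $\sin^2\varphi\le3/4$, then $\langle X_i\rangle\le\operatorname{sech}\beta$ in $\phi_{x+iy}$. Its level is then binomial with mean at least

$$\tfrac N2(1-\operatorname{sech}\beta)\ge\tfrac N6\min(\beta^2,1)\ge\tfrac16\min(j/2,N)\ge16r .$$

Here we used $j\le2N\beta^2$. Chernoff's bound gives $\|P_{<3r}\phi_{x+iy}\|\le e^{-r}$. By (4), $\|P_{<3r}f\|\le Ce^{-r}$, with an absolute constant $C$. Since $N\ge C_0$ and $r\ge8\ln N$, this is at most $1/2$ for large $C_0$. ∎

#### The initial state

**Lemma 5.** *With probability at least $1-3/N$, every $\psi=\alpha\psi^0+\Theta v\in\mathcal R_M$ satisfies*

$$\|\alpha P_{\ge r}\psi^0\|\le6N\|\psi\|,\qquad\|\alpha\Pi P_{\ge r}\psi^0\|\le6N\zeta\|\psi\|.$$

*Proof.* Write $\psi^0=K^{1/2}\xi$ with $\xi$ standard Gaussian, and set

$$W=\sum_{r\le k\le N/2}K_k\binom Nk .$$

Fix $k$ in this range and a set $B$ of $M$ configurations. Level $k$ has dimension $n_k=\binom Nk\ge2^r\ge64MN$. The squared distance from $P_k\xi$ to $\operatorname{span}\{P_k|\tau\rangle:\tau\in B\}$ is chi-square with at least $n_k/2$ degrees of freedom. It is below $n_k/4$ with probability at most $e^{-n_k/32}\le e^{-2MN}$.

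There are at most $N2^{NM}$ pairs $(k,B)$. So, except with probability $1/N$,

$$\alpha^2W\le4\|\psi\|^2\qquad\text{for all }\psi\in\mathcal R_M. \tag{5}$$

Next, for $p\le1/2$, let

$$\rho_p=\big((1-p)|+\rangle\langle+|+p|-\rangle\langle-|\big)^{\otimes N}.$$

This is the average over $\tau$ of the canted states with $\operatorname{sech}2\beta=1-2p$. Hence $\operatorname{Tr}\Pi\rho_p\le\zeta^2$.

For $k\le N/2$, the mode of the binomial distribution gives $P_k\preceq(N+1)\binom Nk\rho_{k/N}$. For $k>N/2$, compare $K_k$ with the eigenvalue at whichever of $\lfloor N/2\rfloor$ and $\lfloor N/2\rfloor-1$ has the same parity. The weak bias gives $K_k\le3(N+1)2^{-N}W$. Since $\rho_{1/2}=2^{-N}I$, we obtain

$$KP_{\ge r}\preceq8NW\rho$$

for a mixture $\rho$ of the $\rho_p$. Markov's inequality now gives

$$\|P_{\ge r}\psi^0\|^2\le8N^2W,\qquad\|\Pi P_{\ge r}\psi^0\|^2\le8N^2\zeta^2W,$$

each except with probability $1/N$. Combine these with (5). ∎

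#### Completing the proof

Work on the event of Lemma 5. Then $\|P_{\ge r}\Theta v\|\le7N\|\psi\|$. Decompose

$$\psi=\psi_{\rm low}+\alpha P_{\ge r}\psi^0+\psi_{\rm high},\qquad\psi_{\rm high}=\sum_{j>J}a_j\Lambda_jv^{(j)} .$$

By Property 1, $\psi_{\rm low}$ lies in levels at most $J$. Define

$$Q=\sum_{j>J}a_j\|v^{(j)}\|\,\|\Lambda_j|\tau\rangle\|,$$

which does not depend on $\tau$. Lemma 4 gives $\|\Lambda_j|\tau\rangle\|\le2\sum_{k\ge3r}\|P_k\Lambda_j|\tau\rangle\|$, and only $k\equiv j\pmod2$ contributes. Since all $a_j\lambda_{jk}$ are nonnegative, Lemma 2 yields

$$Q\le2\sum_{k\ge3r}\|v^{(k)}\|\,\|P_k\Theta|\tau\rangle\|\le2Ne^{3L/2}\|P_{\ge r}\Theta v\|\le e^{CL}\|\psi\|.$$

Expand each $\Lambda_jv^{(j)}$ into its at most $2M$ columns. Cauchy–Schwarz and Lemma 4 give

$$\|\psi_{\rm high}\|\le\sqrt{2M}\,Q,\qquad\|\Pi\psi_{\rm high}\|\le Ce^{-c\epsilon^2N}\sqrt{2M}\,Q .$$

By the triangle inequality, $\|\psi_{\rm low}\|\le e^{CL}\|\psi\|$.

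Each $|s\rangle$ with $|s|\le J$ is a product state differing from $|+\rangle^{\otimes N}$ on at most $J$ sites. Its energy is at least $E_*-2J\ge E_*-\epsilon N/2$. Lemma 3 therefore gives

$$\|\Pi\psi_{\rm low}\|\le\sqrt{V_J}\,\zeta\,\|\psi_{\rm low}\| .$$

Adding the bounds for the three pieces proves (1).

For (2), take $\epsilon$ to be a sufficiently large constant times $\sqrt{L/N}$. The weight below $E_*-\epsilon N$ is then at most $1/N$. Since $\|H\|\le N$, we get $\langle E\rangle\ge E_*-\epsilon N-2$. ∎

### App. B Proofs of Theorems 2 and 3

**Theorem 2.** Part (a) follows from Property 3 and continuity at $\beta=0,\infty$.

For (b), let $\phi=|\beta,\tau\rangle$ be the given minimizer. For nonempty $A\subseteq[N]$, obtain $\phi_A$ by replacing each spin in $A$ with its real orthogonal state. Put $\gamma_A=\langle\phi_A|H|\phi\rangle\in\mathbb R$.

We have $\sum_A\gamma_A^2\ge\omega N$ and $|\gamma_A|\le1$. Moreover, $\gamma_A=0$ unless $A$ lies in the support of a term, which leaves at most $2^dDN$ sets. Hence at least $\omega N/2$ sets satisfy $\gamma_A^2\ge\omega/(2^{d+1}D)$.

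Each of these shares a term with only boundedly many others. A greedy selection gives $n=\Omega(N)$ of them such that no term meets two. In particular, they are disjoint. Form $u$ groups of $\lfloor n/u\rfloor$ sets each. For a group $\mathcal G$, put

$$\Gamma^2=\sum_{A\in\mathcal G}\gamma_A^2=\Omega(N/u).$$

On the spins of each group, prepare the state

$$\frac1{\sqrt2}\Big(\phi-\frac1\Gamma\sum_{A\in\mathcal G}\gamma_A\phi_A\Big),$$

and leave all other spins as in $\phi$. Since no term meets two selected sets, the energy change is a sum over those sets.

A set $A$ is excited with probability $\gamma_A^2/(2\Gamma^2)$, at a diagonal cost of at most $2d$. Its off-diagonal contribution is $-\gamma_A^2/\Gamma$. Each group therefore changes the energy by at most $d-\Gamma$. For $u\le c_1N$ with $c_1$ small, the total change is at most $-c_1\sqrt{Nu}$.

If $0<\beta<\infty$, the two single-spin canted states span $\mathbb R^2$. Our state is then a combination of states $|\beta,\tau'\rangle$, where $\tau'$ differs from $\tau$ within at most one set per group. There are at most

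$$(1+2^dn/u)^u\le(C_1N/u)^u$$

such $\tau'$. The cases $\beta=0,\infty$ follow by continuity of the constructed state in $\beta$. ∎

**Theorem 3.** We use Samorodnitsky's inequality, in the form of [13, Theorem 6 with $p=2$] applied to the absolute values of the entries:

> If a unit vector on $n$ spins has at most $2^{nG(x_0)}$ nonzero entries, then $|\langle\mathcal X\rangle|\le x_0n$, where $\mathcal X=\sum_iX_i$.

Choose $0<x_1<x_2<x$ with $G(x_1)>G(x)-\eta/2$. Below, $c>0$ depends on the fixed parameters, and $N$ is large.

*Reduction to blocks.* Fix the set $t$ of spins outside $S$ that have $X_i=-1$, and fix the parity of the level inside $S$. These choices define orthogonal blocks, invariant under $\sum_{i\in S}X_i$. It suffices to prove the bound in each block.

In a block, the state is a vector on $n$ spins of the form

$$\psi'=\alpha K'^{1/2}\xi'+\Theta'v'.$$

Here $\xi'$ is standard Gaussian on the levels of the chosen parity, and $|\operatorname{supp}v'|\le2M$. The eigenvalues $\Theta'_k=\Theta_{k+|t|}$ and $K'_k=K_{k+|t|}$ are nonincreasing along these levels.

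Let $k_1$ be the least such level that is at least $(1+x_1)n/2$. Let $k_2=(1+x_2)n/2$.

*The tail of $v'$.* Choose $x_0<x_1$ and a small $\delta>0$ such that $2M\,2^{nh_2(\delta)}\le2^{nG(x_0)}$, and put $m=\lfloor\delta n\rfloor$. The vectors $\mathcal X^iv'$, for $i\le m$, are supported on one set of at most $2^{nG(x_0)}$ configurations. The compression of $\mathcal X$ to this set has norm at most $x_0n$. Hence $\|\mathcal X^mv'\|\le(x_0n)^m\|v'\|$, and

$$\|P_{>k_1}v'\|\le(x_0/x_1)^m\|v'\|\le e^{-cn}\|v'\|. \tag{6}$$

This is a form of the uncertainty principle of [13].

*Two properties of the noise.* With probability $1-o(1)$, the following hold in every block and for every $k$:

$$\|P_k\xi'\|_\infty\le N2^{-n/2}\|P_k\xi'\|,\qquad\|P_{>k_2}\xi'\|\le e^{-cn}\|P_{k_1}\xi'\|. \tag{7}$$

For the first, the direction of $P_k\xi'$ is uniform on a sphere, and $\|P_k|\sigma\rangle\|^2=2^{-n}\binom nk$. The spherical cap bound shows that each coordinate violates the inequality with probability at most $2e^{-N^2/2}$.

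For the second, both squared norms are chi-square variables with exponentially many degrees of freedom, and the ratio of these numbers is exponentially small. The failure probability is doubly exponentially small in $n$. Since $n\ge\kappa N$, a union bound covers all blocks, levels and coordinates.

*A lower bound on the norm.* We claim that

$$3\|\psi'\|\ge|\alpha|\sqrt{K'_{k_1}}\,\|P_{k_1}\xi'\|+\Theta'_{k_1}\|v'\|. \tag{8}$$

If $\Theta'_{k_1}=0$, project onto level $k_1$. Otherwise, $\Theta'$ is invertible on the levels up to $k_1$, and we define

$$y=\alpha\,\Theta'^{-1}K'^{1/2}P_{\le k_1}\xi'.$$

By (7), $\|y\|_\infty^2\le(n+1)N^22^{-n}\|y\|^2$. Since $M\le2^{(1-\eta)n}$, the support of $v'$ carries at most a quarter of $\|y\|^2$. Therefore $|\langle y,v'\rangle|\le\frac12\|y\|\|v'\|$, which gives

$$\|y+v'\|\ge\tfrac12(\|y\|+\|v'\|).$$

Using (6),

$$\|\psi'\|\ge\Theta'_{k_1}\|y+P_{\le k_1}v'\|\ge\tfrac13\Theta'_{k_1}(\|y\|+\|v'\|).$$

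Since $\|y\|\ge\|P_{k_1}y\|$, this proves (8).

*Conclusion.* Monotonicity of the eigenvalues and (6)–(8) give

$$\|P_{>k_2}\psi'\|\le|\alpha|\sqrt{K'_{k_1}}\,\|P_{>k_2}\xi'\|+\Theta'_{k_1}\|P_{>k_1}v'\|\le3e^{-cn}\|\psi'\|.$$

On levels at most $k_2$, we have $\mathcal X\ge-x_2n$. Thus $\langle\mathcal X\rangle\ge-xn$ for large $N$. ∎

### App. C Proofs for Sec. V

**Corollary 1.** For part 1, a sufficiently small $c$ ensures $r\le N$ and $C\sqrt{NL}<\epsilon N$ for large $N$. Apply (2), and use Theorem 2(a) for the converse.

For part 2, let $\phi$ have nonnegative amplitudes. Conjugation by $U$ preserves each diagonal contribution to $\langle\phi|H|\phi\rangle$. It multiplies each nonpositive off-diagonal contribution by a phase, which cannot lower its real part.

Part 3 holds because canted states remain product states under single-spin rotations. ∎

**Corollary 2.** Let $(m_x,m_z)$ be the site average of $(\langle X_i\rangle,\langle Z_i\rangle)$. It lies in the unit disk. Theorem 3, applied with $S=[N]$ and any $x>G^{-1}(\mu)$, gives $m_x\ge\cos\theta_\mu-o(1)$. Maximizing $m_x\cos\theta+m_z\sin\theta$ over this region proves the lower bound.

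For $\theta\le\pi/2$, the ground state is canted, so Theorem 2(a) gives the upper bound.

For $\theta>\pi/2$, take $\pi/2<\theta'<\min(\theta,\theta_\mu)$, and consider the ground state of $H_{\theta'}$. Its spins point down with probability $p=(1-\sin\theta')/2$, and $h_2(p)<\mu$. Truncate it to configurations with at most $p'N$ down spins, where $p'<1/2$ and $h_2(p')=\mu$.

The resulting vector $v$ has at most $M$ nonzero entries and differs from the original by $o(1)$ in norm. Its energy per spin under $H_\theta$ is therefore $-\cos(\theta-\theta')+o(1)$. As $\beta\to\infty$, $e^{-\beta N}T_\beta v\to v$. Finally, let $\theta'$ increase to $\min(\theta,\theta_\mu)$. ∎

**Corollary 3.** We have $H_S=\sum_{i\in S}X_i-\sum_{i\notin S}X_i$. Choose $x<1$ with $G(x)>1-\eta$. Theorem 3 gives $\langle E\rangle\ge E_g+(1-x)|S|$.

Conversely, let $v$ be $|-\rangle$ on $S$ and spin up elsewhere. It has $2^{|S|}$ nonzero entries. Since

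$$T_\beta=(e^\beta I+e^{-\beta}X)^{\otimes N},$$

the normalized vector $T_\beta v$ tends to the ground state as $\beta\downarrow0$. ∎
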